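# Near-Optimal Block-Gradient Complexity for Nonconvex–Strongly Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $\min_x\max_y\sum_{i=1}^N g_i(x_i)+f(x,y)-h(y)$, where $g_i$ and $h$ are closed convex, and $f$ is $L$-smooth and $\mu$-strongly concave in $y$. An oracle call estimates either one block of the primal gradient or the dual gradient. Let $\kappa=L/\mu$, let $\Delta$ be the initial primal gap, and let block $i$ have condition number $\kappa_i\le\kappa$ and noise variance $\sigma_i^2$. With exact gradients, we show that finding an $\epsilon$-stationary point takes
$$\tilde\Theta\Big(L\Delta\epsilon^{-2}\sum_i\min\{\kappa_i,\sqrt{\kappa_i}\}\Big)$$
block calls. The same run makes a near-optimal number of dual calls. With noise of finite variance, the leading term is
$$\tilde\Theta\Big(L\Delta\epsilon^{-4}\Big(\sum_i\sigma_i\sqrt{\min\{1,\kappa_i\}}\Big)^2\Big).$$
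The lower bounds hold for randomized zero-respecting methods whenever $\max_i\kappa_i=\kappa$. For $\kappa_i=\kappa/N$, the upper bounds improve on optimal full-gradient methods by factors of at least $\sqrt N$ and $\max\{1,N/\kappa\}$, respectively. A parameter search removes the need to know $L$, $\mu$, $\Delta$ and the noise level, at polylogarithmic cost. These results strengthen the main theorem of Aybat, Xu, Zhang and Gürbüzbalaban on SGDA-B.

## 1 Introduction

Let $\mathcal X=\prod_{i=1}^N\mathcal X_i$ and $\mathcal Y$ be Euclidean spaces, and consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=g(x)+f(x,y)-h(y),\qquad g(x)=\sum_{i=1}^Ng_i(x_i).\tag{1}$$
The coupling $f$ is smooth, possibly nonconvex in $x$, and concave in $y$ with modulus $\mu$. The problem is *weakly convex-strongly concave* (WCSC) if $\mu>0$ and *weakly convex-merely concave* (WCMC) if $\mu=0$. In applications such as distributionally robust learning, $x$ is large and one block of $\nabla_xf$ can be much cheaper than all of it. We therefore count *block calls* and *dual calls* separately.

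Aybat, Xu, Zhang and Gürbüzbalaban [1] proposed SGDA-B, which updates one random block at a time and does not need $L$, $\mu$ or the variance. Their main theorem assumes bounded noise, with variance $\sigma_x^2/N$ per block and $\sigma_y^2$ in the dual. It gives an $\epsilon$-stationary point with high probability after $\tilde O(N\kappa^2L\Delta\epsilon^{-2})$ iterations and
$$\tilde O\big(N\kappa^2L\Delta(\sigma_x^2+\kappa\sigma_y^2)\epsilon^{-4}\big)$$
calls. We display the factor $N$, which enters through their iteration budget.

***Our goals:*** The optimal dependence on $\kappa$ is now known for full-gradient methods, which pay $N$ block calls per gradient. We ask how many block calls are actually necessary, and whether that number can be reached without knowing the problem constants.

***Challenges:*** Dual acceleration needs a primal best response at each step, and computing one touches every block. Coordinate descent on the primal function avoids this cost, but needs a dual solve after each block update.

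We instead query $f$ at a random point in which only a few blocks are recomputed, and whose mean is an approximate best response. The gradient at this point is biased, because the coupling is nonlinear. Lemma 1 shows that the resulting error depends on the block smoothness constants $L_i$ in place of $L$. The same lemma shows that blocks with $L_i<\mu$ tolerate more sampling noise.

***Our contributions:***

1. We give a randomized block method with the two upper bounds in the abstract (Theorem 7). It needs only finite variance.
2. We obtain these bounds with high probability, for any prescribed weighted sum of block and dual calls, without knowing $L$, $\mu$, $\Delta$, the noise level or the scale of the $L_i$ (Theorem 8).
3. We prove matching lower bounds on block calls in the stationarity measure of [1] (Theorem 10).

| Method | Block calls, exact | Dual calls, exact | Block calls, $\sigma_x$ term | Dual calls, $\sigma_y$ term |
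|---|---|---|---|---|
| SGDA-B [1] | $N\kappa^2$ | $N\kappa^2$ | $N\kappa^2s_x$ | $N\kappa^3s_y$ |
| SAPD+ [2] | $N\kappa$ | $\kappa$ | $Ns_x$ | $\kappa s_y$ |
| Accelerated methods [3, 4] | $N\sqrt\kappa$ | $\sqrt\kappa$ | – | – |
| Ours, $L_i=L$ | $N\sqrt\kappa$ | $\sqrt\kappa$ | $Ns_x$ | $\kappa s_y$ |
| **Ours, $L_i=L/N$, $g=0$** | $\min\{\kappa,\sqrt{N\kappa}\}$ | $\sqrt\kappa$ | $\min\{N,\kappa\}s_x$ | $\kappa s_y$ |

*Table 1. Leading terms in units of $L\Delta/\epsilon^2$, without logarithms. Here $\sigma_i^2=\sigma_x^2/N$, $s_x=\sigma_x^2/\epsilon^2$ and $s_y=\sigma_y^2/\epsilon^2$. The cited results use their own stationarity measures and initial gaps.*

***Outline:*** Section 2 reviews earlier work, and Section 3 gives the assumptions and algorithms. Sections 4 and 5 treat the WCSC and WCMC settings. Section 6 proves the lower bounds.

***Notations.*** We write $\nabla_i$ for $\nabla_{x_i}$ and $U_i$ for the embedding of $\mathcal X_i$ in $\mathcal X$. The letter $C$ denotes a universal constant that may change between lines. The notation $\tilde O$ hides factors polylogarithmic in $N$, $1/\epsilon$, and the nonzero problem and input constants and their reciprocals.

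## 2 Related work

Stationarity can be measured through the primal function, its Moreau envelope, or the first-order conditions in both variables. As in [1], we use the last of these. For step sizes $\eta_x,\eta_y>0$, the gradient map $G=(G_x,G_y)$ is
$$G_x=\frac{x-\operatorname{prox}_{\eta_xg}(x-\eta_x\nabla_xf)}{\eta_x},\qquad G_y=\frac{\operatorname{prox}_{\eta_yh}(y+\eta_y\nabla_yf)-y}{\eta_y}.$$

**Existing work with full gradients.** Lin, Jin and Jordan [3] obtained the deterministic rate $\sqrt\kappa L\Delta\epsilon^{-2}$ up to logarithms. Zhang, Xu and So [4] attain it with a single loop and prove a matching lower bound for joint stationarity. Ke, Mei and Zhang [5] give a deterministic parameter-free $O(\epsilon^{-5/2})$ method for composite WCMC problems. In the stochastic setting, SAPD+ [2] attains $\kappa L\Delta\sigma^2\epsilon^{-4}$ with known constants, and this is optimal for primal stationarity [6, 7]. None of these bounds benefits from splitting $x$ into blocks.

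**Existing work with blocks.** The nonconvex minimax methods in [1, 8, 9] allow block updates, but their bounds show no saving over the best full-gradient methods. For convex-concave problems, block-dependent bounds appear in [10, 11], and [11] has matching lower bounds in a bilinear regime. Sums of square roots of condition numbers are familiar from accelerated coordinate descent [12] and finite sums [13]. Sums of standard deviations arise in decentralized optimization [14]. We know of no earlier tight blockwise bound for (1).

**Ideas taken from earlier work.** The outer loop is an inexact proximal point method, as in [2, 3]. Our accelerated inner method uses the negative momentum of Katyusha [15] with random snapshot updates [16], here at several time scales. Its analysis uses inexact models in the sense of [17]. Extrapolating a block by its inverse sampling probability is standard in randomized primal-dual methods [10]. The search combines parameter enumeration with validation, as in [1, 18].

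The lower bound uses zero-chains [19] and Bernoulli masking [20]. The idea of an alternating primal-dual chain whose residual stays large at every dual point is from [4].

## 3 Assumptions and Algorithmic Framework

**Assumption 1.** The functions $g_i$ and $h$ are proper, closed and convex. On $\mathcal X\times\operatorname{dom}h$, the gradient of $f$ is $L$-Lipschitz and $f(x,\cdot)$ is $\mu$-strongly concave, with $0<\mu\le L$. The primal function $F(x)=\max_y\mathcal L(x,y)$ is bounded below.

**Assumption 2.** There are $L_i\in(0,L]$ such that, for all $x\in\mathcal X$, $y\in\operatorname{dom}h$ and $d\in\mathcal X_i$,
$$\|\nabla_if(x+U_id,y)-\nabla_if(x,y)\|\le L_i\|d\|,\qquad\|\nabla f(x+U_id,y)-\nabla f(x,y)\|\le\sqrt{LL_i}\,\|d\|.$$
If $g_i\not\equiv0$, we replace $L_i$ by $\max\{L_i,\mu\}$.

The choice $L_i=L$ is always valid. If $f(x,y)=\phi(\sum_iB_ix_i,y)$ with $\phi$ being $L$-smooth and $\|[B_1\cdots B_N]\|\le1$, the two inequalities hold with $L_i=L\|B_i\|^2$. For strongly correlated feature blocks, this is of order $L/N$.

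**Assumption 3.** Each call uses fresh randomness. It returns an unbiased estimate of $\nabla_if$ with variance at most $\sigma_i^2$, or of $\nabla_yf$ with variance at most $\sigma_y^2$.

Define $\kappa=L/\mu$, $\kappa_i=L_i/\mu$, $m_i=\min\{1,\kappa_i\}$ and $m_{\min}=\min_im_i$, and let
$$\Lambda=\sum_i\min\{\kappa_i,\sqrt{\kappa_i}\},\qquad\Sigma=\sum_i\sigma_i,\qquad\Sigma_*=\sum_i\sigma_i\sqrt{m_i}.$$
Block $i$ is *soft* if $\kappa_i<1$ and *stiff* otherwise. Soft blocks have $g_i\equiv0$.

Fix $(x^0,y^0)\in\operatorname{dom}g\times\operatorname{dom}h$ and put
$$\Delta=F(x^0)-\inf F,\qquad\mathcal G=\Delta+F(x^0)-\min_x\{\mathcal L(x,y^0)+3L\|x-x^0\|^2\}.$$
The finite quantity $\mathcal G\ge\Delta$ enters our bounds only through logarithms.

**Definition 1.** A *candidate* is a tuple $(x,y,g',h')$ with $g'\in\partial g(x)$ and $h'\in\partial h(y)$. Its *residual* is $r=(\nabla_xf(x,y)+g',\ \nabla_yf(x,y)-h')$. It is *$\epsilon$-stationary* if $\|r\|\le\epsilon$.

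Proximal maps are nonexpansive, so $\|G(x,y)\|\le\|r\|$ for all step sizes. Definition 1 therefore implies the criterion of [1].

The algorithms use three operations.

- **Minibatches.** We write $\widehat\nabla$ for a minibatch average. *Accuracy $\nu$* means batch size $\max\{1,\lceil\sigma_i\Sigma/\nu\rceil\}$ for block $i$ and $\max\{1,\lceil\sigma_y^2/\nu\rceil\}$ for the dual. Then $\widehat\nabla_x$ and $\widehat\nabla_y$ each have variance at most $\nu$.
- **Proximal response.** For a center $z$, let $P_z(u)=\operatorname{prox}_{g/(6L)}(z-u/(6L))$. This map acts block by block.
- **Sparsification.** The vector $\mathrm{Sp}_q(\bar x;\tilde x)$ has blocks $\tilde x_i+(\chi_i/q_i)(\bar x_i-\tilde x_i)$, where the $\chi_i\sim\mathrm{Bernoulli}(q_i)$ are fresh and independent. Its mean is $\bar x$.

A block $\bar x_i$ is computed only when it is used. In the analysis we imagine that the unused minibatches were also drawn, which does not change the law of the iterates.

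The first inner method has parameters
$$R=\lceil\log_2\sqrt\kappa\rceil,\quad\tau=\frac1{4\sqrt\kappa},\quad\rho=\frac{4\tau}{R+5},\quad J=\lceil\log_{10}(2^{15}/\rho)\rceil,$$
$$\beta_s=\frac{2^{-s}-\rho}4\quad(0\le s\le R),\qquad\beta=1-\tau-\sum_s\beta_s.$$
For a stiff block, let $s(i)$ be the largest $s\in\{0,\dots,R\}$ with $4^sL_i\le L/256$, or $0$ if there is none. Set $q_i=2^{-s(i)}$ and $a_i=Lq_i/256$. For a soft block, set $a_i=2^{-14}\rho L$ and $q_i=\min\{1,L_i/a_i\}$. These choices give
$$2\rho\le2^{-R},\quad\beta_s\ge2^{-s}/8,\quad\beta\ge\tfrac14,\quad L_i(q_i^{-1}-1)\le a_i,\quad2^{-14}\rho L\le a_i\le L/256.\tag{2}$$
Both inner methods also take an accuracy $\delta>0$ and a number $H\ge2$.

> **Algorithm 1: Fast$(z)$.** All minibatches have accuracy $L\rho\delta$. Start from $y=v=\tilde y_0=\dots=\tilde y_R=y^0$ and $\tilde x=z$. Repeat $1+\lceil\rho^{-1}\ln((R+3)H)\rceil$ times:
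> 1. Set $w=\tau v+\beta y+\sum_s\beta_s\tilde y_s$ and $\hat x^0=\tilde x$.
> 2. For $j=1,\dots,J$, set $\bar x^j=P_z(\widehat\nabla_x(\hat x^{j-1},w))$ and $\hat x^j=\mathrm{Sp}_q(\bar x^j;\tilde x)$. Write $\bar x=\bar x^J$.
> 3. With $\gamma=\widehat\nabla_y(\hat x^J,w)$, set $v^+=\arg\min_u\{h(u)-\langle\gamma,u\rangle+\frac\mu2\|u-w\|^2+L\tau\|u-v\|^2\}$ and $y^+=w+\tau(v^+-v)$.
> 4. For each $s$, independently with probability $2^{-s}$, set $\tilde y_s\gets y$ and $\tilde x_i\gets\bar x_i$ for all stiff $i$ with $s(i)=s$. Then set $(y,v)\gets(y^+,v^+)$.
>
> Return $\mathrm{Sp}_m(\bar x;z)$.

> **Algorithm 2: Damped$(z)$.** Block $i$ uses batch size $n_i=\max\{1,\lceil\sigma_i\sqrt{m_i}\,\Sigma_*/(\kappa L\delta)\rceil\}$. Dual minibatches have accuracy $L\delta$. Let $K$ be $\lceil2\kappa\ln H\rceil$ plus a uniform draw from $\{1,\dots,\lceil\kappa\rceil\}$. Start from $(x,y)=(z,y^0)$. Repeat $K$ times:
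> 1. For stiff $i$, set $x_i^+=\arg\min_u\{g_i(u)+\langle\widehat\nabla_i(x,y),u\rangle+3L\|u-z_i\|^2+\kappa L\|u-x_i\|^2\}$.
> 2. For soft $i$, set $x_i^+=z_i-\widehat\nabla_i(x,y)/(6L)$. In iteration $K$, use batch size $\lceil\kappa\rceil n_i$ here and return $x^+$.
> 3. Form $x'$ from $x^+$ by repeating step 2 with fresh samples.
> 4. Set $y^+=\operatorname{prox}_{h/(2L)}(y+\widehat\nabla_y(x',y)/(2L))$ and $(x,y)\gets(x^+,y^+)$.

> **Algorithm 3: Block proximal point (BPP).** Choose a *mode*, Fast or Damped, and an integer $T\ge1$.
> 1. Set $z_0=x^0$. For $t<T$, obtain $z_{t+1}$ by running the chosen method at $z_t$.
> 2. Draw $z$ uniformly from $z_0,\dots,z_{T-1}$. Run Fast$(z)$, keeping its last $y$ and all blocks of its last $\bar x$.
> 3. With minibatches of accuracy $L\delta$, set $u=\widehat\nabla_x(\bar x,y)$, $x_\circ=P_z(u)$, $\gamma=\widehat\nabla_y(x_\circ,y)$ and $y_\circ=\operatorname{prox}_{h/(2L)}(y+\gamma/(2L))$.
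> 4. Return $\big(x_\circ,\ y_\circ,\ 6L(z-x_\circ)-u,\ \gamma-2L(y_\circ-y)\big)$.

The output is a candidate even if the supplied constants are wrong.

**Remark 1.** In [1], smoothness and concavity are assumed only for $x\in\operatorname{dom}g$. We assume them on $\mathcal X$ because sparsification can leave $\operatorname{dom}g$. If all $L_i=L$, then all $q_i=1$, no block is soft, and Lemma 1 is used only with $\xi=0$. In that case our upper bounds hold under the domain assumption of [1], with the search of Section 4.4 restricted to $L_i=L$.

## 4 Weakly Convex-Strongly Concave (WCSC) Setting

### 4.1 Basic inequalities

We first bound the effect of perturbing the blocks independently.

**Lemma 1.** Let $\xi$ have independent centered blocks, and put $V=\sum_iL_i\mathbf E\|\xi_i\|^2<\infty$. Fix $x\in\mathcal X$ and $w\in\operatorname{dom}h$, and let $\bar\gamma=\mathbf E\nabla_yf(x+\xi,w)$. Then
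$$\mathbf E\|\nabla_xf(x+\xi,w)-\nabla_xf(x,w)\|^2\le3LV,\qquad\mathbf E\|\nabla_yf(x+\xi,w)-\bar\gamma\|^2\le LV.\tag{3}$$
Moreover, for every $u\in\operatorname{dom}h$,
$$-\tfrac L2\|u-w\|^2-V\le f(x,u)-f(x,w)-\langle\bar\gamma,u-w\rangle\le-\tfrac\mu2\|u-w\|^2+V.\tag{4}$$

*Proof.* Add the blocks of $\xi$ one at a time. Each first-order term has mean zero, and by Assumption 2 each remainder is at most $L_i\|\xi_i\|^2/2$ in absolute value. Hence
$$|\mathbf Ef(x'+\xi,u)-f(x',u)|\le V/2\qquad\text{for all }x'\in\mathcal X,\ u\in\operatorname{dom}h.$$
To get (4), average the smoothness and strong concavity inequalities for $f(x+\xi,\cdot)$, and apply this bound at $u$ and at $w$.

By the Efron–Stein inequality and the second part of Assumption 2, $\nabla f(x+\xi,w)$ has variance at most $LV$. It remains to bound the primal bias. The function $\phi(x')=\mathbf Ef(x'+\xi,w)-f(x',w)$ is $2L$-smooth. With $d=\nabla\phi(x)/(2L)$,
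$$V\ge\phi(x+d)-\phi(x-d)\ge\|\nabla\phi(x)\|^2/(2L).$$
The squared bias is thus at most $2LV$, which proves (3). ∎

Integrating the gradient along the segment from $w$ to $u$ gives
$$|f(x,u)-f(x,w)-f(x',u)+f(x',w)|\le L\|x-x'\|\|u-w\|.\tag{5}$$
If $x$ and $x'$ differ only in block $i$, then $L$ can be replaced by $\sqrt{LL_i}$ in (5).

Fix a center $z$. The function $\mathcal K(x,y)=g(x)+f(x,y)+3L\|x-z\|^2$ is $5L$-strongly convex in $x$. Let $X(y)$ be its minimizer and $\psi(y)$ its minimum value. Let $(x^*,y^*)$ be the unique saddle point of $\mathcal K-h$. The saddle value is the Moreau envelope
$$M(z)=\min_x\{F(x)+3L\|x-z\|^2\}.$$
Define
$$\Gamma(x,y)=\mathcal K(x,y)-\psi(y),\qquad\mathcal D(y)=M(z)-\psi(y)+h(y),$$
$$A=L\|z-x^*\|^2,\qquad\Xi=\mathcal G+L\|z-x^0\|^2.$$

**Lemma 2.** The following inequalities hold.

- **(a)** $\Gamma(x,y)\ge\frac{5L}2\|x-X(y)\|^2$ and $\mathcal D(y)\ge\frac{5L}2\|X(y)-x^*\|^2+\frac\mu2\|y-y^*\|^2$.
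- **(b)** $\Gamma(P_z(u),y)\le\|u-\nabla_xf(X(y),y)\|^2/(10L)$.
- **(c)** $\Gamma(x,u)\le2\Gamma(x,w)+\frac L5\|u-w\|^2$.
- **(d)** $A\le\Xi$ and $\mathcal D(y^0)\le8\Xi$.

*Proof.* (a) The first bound is strong convexity. For the second, write $\psi(y)=\mathcal K(x^*,y)-\Gamma(x^*,y)$ and use strong concavity of $\mathcal K(x^*,\cdot)-h$.

(b) Put $d=P_z(u)-X(y)$. The point $P_z(u)$ minimizes the $6L$-strongly convex function $g+\langle u,\cdot\rangle+3L\|\cdot-z\|^2$. Together with smoothness of $f$, this gives
$$\Gamma(P_z(u),y)\le\langle\nabla_xf(X(y),y)-u,d\rangle-\tfrac{5L}2\|d\|^2.$$
Now maximize over $d$.

(c) Apply (5) with $x'=X(u)$, and put $t=\|X(u)-X(w)\|$. Then
$$\Gamma(x,u)\le\Gamma(x,w)-\tfrac{5L}2t^2+L\|u-w\|\big(t+\|x-X(w)\|\big).$$
Use Young's inequality on both products, followed by (a).

(d) First, $3A=M(z)-F(x^*)\le\Delta+3L\|z-x^0\|^2$. Next put $d=z-x^0$, and mark quantities at the center $x^0$ by a subscript $0$. We have
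$$\mathcal K=\mathcal K_0+6L\langle x^0-x,d\rangle+3L\|d\|^2.$$
Bound $M(z)$ from above using the point $x_0^*$, and bound $\psi(y^0)$ from below by strong convexity. With (a), this gives
$$\mathcal D(y^0)\le\mathcal D_0(y^0)+6L\langle X_0(y^0)-x_0^*,d\rangle+\tfrac{18}5L\|d\|^2\le2\mathcal D_0(y^0)+\tfrac{36}5L\|d\|^2.$$
Finally, $\mathcal D_0(y^0)\le\mathcal G$. ∎

### 4.2 Guarantees for the inner methods

In Lemmas 3 and 4, expectations are conditional on the state at the start of an iteration of Fast. Write $\nu=\rho\delta$ and
$$D=\sum_ia_i\|X_i(w)-\tilde x_i\|^2,\qquad\Gamma_j=\Gamma(\bar x^j,w),\qquad V_j=\sum_iL_i(q_i^{-1}-1)\|\bar x_i^j-\tilde x_i\|^2.$$
Conditionally on $\bar x^j$, Lemma 1 applies to $\xi=\hat x^j-\bar x^j$ with $V=V_j$.

**Lemma 3.** We have $\mathbf E\Gamma_J\le2D+\nu$ and $\mathbf EV_J\le3D+\nu$.

*Proof.* By (2) and Lemma 2(a), $V_j\le2D+\Gamma_j/320$. Lemma 2(b) and (3) give
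$$\mathbf E\Gamma_{j+1}\le\frac{L\nu+6L\,\mathbf EV_j+2L^2\,\mathbf E\|\bar x^j-X(w)\|^2}{10L}\le\frac\nu{10}+\frac65D+\frac1{10}\mathbf E\Gamma_j.$$
Likewise, $\mathbf E\Gamma_1\le(\nu+2^{14}D/\rho)/10$. By the choice of $J$, it follows that $\mathbf E\Gamma_J\le D/2+4D/3+\nu/9$. Both claims follow. ∎

The snapshots absorb the error $D$. To show this, set $S_i=\|\tilde x_i-X_i(\tilde y_{s(i)})\|^2$ for stiff $i$, and define
$$\Psi=\mathcal D(y)+\frac14\sum_s\mathcal D(\tilde y_s)+\Big(L\tau^2+\frac{\tau\mu}2\Big)\|v-y^*\|^2+\frac L2\sum_{i\text{ stiff}}S_i.$$

**Lemma 4.** One iteration of Fast satisfies
$$\mathbf E\Big[\Psi^++\frac L8\|\bar x-X(y)\|^2\Big]\le(1-\rho)\Psi+\rho\Big(7\delta+\frac A{300}\Big).$$

*Proof.* **Step 1: the dual step.** Condition also on $\bar x$, and let $\bar\gamma$ be the conditional mean of $\gamma$. By (3), the conditional variance of $\gamma$ is at most $L(V_J+\nu)$. Consider the convex model
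$$\mathfrak m(u)=M(z)+h(u)-\mathcal K(\bar x,w)-\langle\gamma,u-w\rangle.$$
For fixed $u$, the upper bound in (4) and Lemma 2(a) give
$$\mathbf E[\mathfrak m(u)\mid\bar x]\le\mathcal D(u)-\tfrac{5L}2\|\bar x-X(u)\|^2-\tfrac\mu2\|u-w\|^2+V_J.\tag{6}$$
The lower bound in (4) holds for all $u$, so it applies at $y^+$. Combine it with Lemma 2(c) and Young's inequality. Since $\frac12+\frac15+\frac14\le1$,
$$\mathcal D(y^+)\le\mathfrak m(y^+)+L\|y^+-w\|^2+V_J+2\Gamma_J+\|\gamma-\bar\gamma\|^2/L.\tag{7}$$
By convexity, $\mathfrak m(y^+)\le\tau\mathfrak m(v^+)+\beta\mathfrak m(y)+\sum_s\beta_s\mathfrak m(\tilde y_s)$. By the definition of $v^+$,
$$\mathfrak m(v^+)+L\tau\|v^+-v\|^2+\big(L\tau+\tfrac\mu2\big)\|v^+-y^*\|^2\le\mathfrak m(y^*)+\tfrac\mu2\|y^*-w\|^2+L\tau\|v-y^*\|^2.$$
Insert these two bounds in (7), using $y^+-w=\tau(v^+-v)$. Then apply (6) at $y^*$, $y$ and each $\tilde y_s$. Put
$$Z=\sum_s2^{-s}\|\bar x-X(\tilde y_s)\|^2+\rho\|\bar x-x^*\|^2.$$
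By Lemma 3, the error terms sum to at most $\mathbf E[3V_J+2\Gamma_J]+\nu\le13D+6\nu$. With (2) and $\tau\ge\rho$, we obtain
$$\begin{aligned}\mathbf E\Big[\mathcal D(y^+)+\big(L\tau^2+\tfrac{\tau\mu}2\big)\|v^+-y^*\|^2\Big]\le{}&\beta\mathcal D(y)+\sum_s\beta_s\mathcal D(\tilde y_s)+L\tau^2\|v-y^*\|^2\\&-\tfrac{5L}8\mathbf E\|\bar x-X(y)\|^2-\tfrac{5L}{16}\mathbf EZ+13D+6\nu.\end{aligned}\tag{8}$$

**Step 2: bounding $D$.** For stiff $i$, split $X_i(w)-\tilde x_i$ at the points $\bar x_i$ and $X_i(\tilde y_{s(i)})$. For soft $i$, split it at $\bar x_i$ and $x_i^*$, and recall that $\tilde x_i=z_i$. This gives
$$D\le\frac{\Gamma_J}{200}+3\Big[\frac L{256}\Big(Z+\sum_{i\text{ stiff}}q_iS_i\Big)+2^{-14}\rho A\Big].$$
Take expectations, use Lemma 3, and solve for $D$. The result is
$$13D+6\nu\le7\nu+\frac L4\Big(\mathbf EZ+\sum_{i\text{ stiff}}q_iS_i\Big)+\frac{\rho A}{300}.\tag{9}$$

**Step 3: the snapshots.** Step 4 of the algorithm gives
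$$\mathbf E\mathcal D(\tilde y_s^+)=(1-2^{-s})\mathcal D(\tilde y_s)+2^{-s}\mathcal D(y),$$
$$\sum_i\mathbf ES_i^+\le\sum_i(1-q_i)S_i+\mathbf E\|\bar x-X(y)\|^2.$$
Add these to (8) with weights $1/4$ and $L/2$, and apply (9). The coefficients on the right are as follows.

- $\mathcal D(y)$ has coefficient $1-\tau+(R+1)\rho/4=1-\rho$.
- $\mathcal D(\tilde y_s)$ has coefficient $(1-\rho)/4$.
- $S_i$ has coefficient $\frac L2(1-q_i/2)\le\frac L2(1-\rho)$.
- $\|v-y^*\|^2$ has coefficient $L\tau^2\le(1-\rho)(L\tau^2+\tau\mu/2)$, because $L\tau^2=\mu/16$ and $\rho\le\tau\le1/4$.
- $\mathbf E\|\bar x-X(y)\|^2$ has coefficient $-L/8$, and $\mathbf EZ$ has a negative coefficient.

This proves the claim. ∎

We now turn to Damped. Let $\bar x^+$ equal $x^+$ on stiff blocks and $z_i-\nabla_if(x,y)/(6L)$ on soft blocks, with $\bar x=z$ initially. Put $d=\bar x-x^*$, let $d_{\rm st}$ be its stiff part, and define
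$$\Upsilon=\kappa L\|d_{\rm st}\|^2+2L\|d\|^2+L\|y-y^*\|^2.$$

**Lemma 5.** Each iteration of Damped, run without termination, satisfies
$$\mathbf E\big[\Upsilon^++L\|d^+\|^2\big]\le\Big(1-\frac1{2\kappa}\Big)\mathbf E\Upsilon+C\delta.$$

*Proof.* The batch sizes ensure
$$\sum_im_i\sigma_i^2/n_i\le\kappa L\delta.\tag{10}$$
Hence the sampling noise $\zeta$ on the stiff blocks satisfies $\mathbf E\|\zeta\|^2\le\kappa L\delta$.

Soft blocks have $L_i=\mu m_i$, so Lemma 1 applies conditionally to both $x^+-\bar x^+$ and $x'-\bar x^+$, with $V\le\delta$. The update of $y$ uses only the second of these two independent copies. Consequently, at every iteration, $e=\nabla_xf(x,y)-\nabla_xf(\bar x,y)$ satisfies $\mathbf E\|e\|^2\le3L\delta$.

Define
$$I(u)=f(\bar x^+,u)-f(\bar x^+,y^*)-f(x^*,u)+f(x^*,y^*).$$
The optimality conditions for $\bar x^+$ and $x^*$, with monotonicity of $\partial g$, give
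$$\langle\nabla_xf(\bar x,y)-\nabla_xf(x^*,y^*)+e+\zeta,d^+\rangle+6L\|d^+\|^2+2\kappa L\langle d^+_{\rm st}-d_{\rm st},d^+_{\rm st}\rangle\le0.$$
Smoothness and Young's inequality give
$$\langle\nabla_xf(\bar x,y)-\nabla_xf(x^*,y^*)+e,d^+\rangle\ge I(y)-2L\|d^+\|^2-\tfrac L2\|d\|^2-\tfrac1{2L}\|e\|^2,$$
$$\langle\zeta,d^+\rangle\ge\langle\zeta,d\rangle-\kappa L\|d^+_{\rm st}-d_{\rm st}\|^2-\tfrac1{4\kappa L}\|\zeta\|^2.$$
Since $\mathbf E\langle\zeta,d\rangle=0$,
$$\mathbf E\big[\kappa L\|d^+_{\rm st}\|^2+4L\|d^+\|^2+I(y)\big]\le\mathbf E\big[\kappa L\|d_{\rm st}\|^2+\tfrac L2\|d\|^2\big]+C\delta.\tag{11}$$

Let $\gamma=\widehat\nabla_y(x',y)$, and let $\bar\gamma$ be its mean given the past and $\bar x^+$. The dual proximal step satisfies
$$h(y^+)-h(y^*)+\langle\gamma,y^*-y^+\rangle\le L\big(\|y-y^*\|^2-\|y^+-y^*\|^2-\|y^+-y\|^2\big).$$
Apply (4) at $(\bar x^+,y)$ with $u=y^*$ and $u=y^+$, and use that $y^*$ maximizes $f(x^*,\cdot)-h$. The term $\langle\bar\gamma-\gamma,y^*-y\rangle$ has mean zero. The remaining noise term satisfies
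$$\langle\bar\gamma-\gamma,y-y^+\rangle\le\|\gamma-\bar\gamma\|^2/L+\tfrac L4\|y^+-y\|^2.$$
Thus
$$\mathbf E\big[L\|y^+-y^*\|^2+\tfrac L4\|y^+-y\|^2-I(y^+)\big]\le\big(L-\tfrac\mu2\big)\mathbf E\|y-y^*\|^2+C\delta.\tag{12}$$
By (5), $I(y^+)-I(y)\le L\|d^+\|^2+\frac L4\|y^+-y\|^2$. Adding (11) and (12) now proves the lemma, since $\|d_{\rm st}\|\le\|d\|$ and $\kappa\ge1$. ∎

Both methods therefore meet the same specification.

**Proposition 6.** Let $\mathcal E=\delta+\Xi/H$. Either inner method returns $z^+=\bar x+\xi$. Conditionally on the history that determines $\bar x$, the blocks of $\xi$ are independent and centered, and they vanish on stiff blocks. Moreover,
$$L\,\mathbf E\|\bar x-x^*\|^2\le\frac A{10}+C\mathcal E,\qquad L\sum_i\kappa_i\mathbf E\|\xi_i\|^2\le L\,\mathbf E\|\bar x-z\|^2+\delta.\tag{13}$$
The last dual iterate of Fast satisfies $\mathbf E\mathcal D(y)\le A+C\mathcal E$.

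*Proof.* For Fast, Lemma 2(a) and (d) bound the initial potential by
$$(R+3)\mathcal D(y^0)+A\le9(R+3)\Xi.$$
Iterate Lemma 4. In the last iteration, each of $\mathbf E\Psi$, $\mathbf E\Psi^+$ and $\frac L8\mathbf E\|\bar x-X(y)\|^2$ is at most
$$b=9\Xi/H+7\delta+A/300.$$
This bounds the final dual gap. With Lemma 2(a), it also gives $L\,\mathbf E\|\bar x-x^*\|^2\le17b$, which is the first part of (13). The second part follows from $\kappa_i(m_i^{-1}-1)\le1$.

For Damped, the initial potential is at most $(\kappa+2)A+2\kappa\mathcal D(y^0)\le19\kappa\Xi$. By Lemma 5, $\mathbf E\Upsilon\le C\kappa\mathcal E$ after $\lceil2\kappa\ln H\rceil$ iterations. Summing Lemma 5 over the next $\lceil\kappa\rceil$ iterations gives $L\,\mathbf E\|\bar x-x^*\|^2\le C\mathcal E$ at the random output index. The second part of (13) follows from (10) and the enlarged last batch. ∎

### 4.3 Convergence guarantees with known constants

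Let $T_\epsilon=1+L\Delta/\epsilon^2$, and define
$$\begin{aligned}Q_x^{\rm F}&=T_\epsilon\Big(\Lambda+\frac{\kappa\Sigma^2}{\epsilon^2}\Big)+N,&Q_y^{\rm F}&=T_\epsilon\Big(\sqrt\kappa+\frac{\kappa\sigma_y^2}{\epsilon^2}\Big),\\Q_x^{\rm D}&=T_\epsilon\Big(N\kappa+\frac{\Sigma_*^2}{\epsilon^2}\Big)+\frac{\kappa\Sigma^2}{\epsilon^2},\quad&Q_y^{\rm D}&=T_\epsilon\Big(\kappa+\frac{\kappa\sigma_y^2}{\epsilon^2}\Big).\end{aligned}\tag{14}$$

**Theorem 7.** Suppose Assumptions 1–3 hold. There are universal constants $C_1,C_2$ such that, if $T\ge\Delta/\delta$ and $H\ge C_1(\mathcal G/\delta+T^2/m_{\min})$, the output of BPP satisfies
$$\mathbf E\|r\|^2\le C_2L\delta.$$
Take $\delta=\Theta(\epsilon^2/L)$, with $T$ and $H$ within constant factors of their least allowed values. Then the expected numbers of block and dual calls are $\tilde O(Q_x^{\rm F})$ and $\tilde O(Q_y^{\rm F})$ in mode Fast. In mode Damped they are $\tilde O(Q_x^{\rm D})$ and $\tilde O(Q_y^{\rm D})$.

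*Proof.* **Step 1: curvature of $M$ along a soft block.** Take any center $z$ and a soft block $i$. By Assumption 2 and the block version of (5),
$$f(x^*+U_id,y)-f(x^*,y)\le\langle\nabla_if(x^*,y^*),d\rangle+\tfrac{L_i}2\|d\|^2+\sqrt{LL_i}\,\|d\|\|y-y^*\|.$$
Also, $\mathcal L(x^*,y)\le F(x^*)-\frac\mu2\|y-y^*\|^2$ and $g_i\equiv0$. Maximize over $y$, and use $x^*+U_id$ as a trial point in the definition of $M(z+U_id)$. This gives
$$M(z+U_id)\le M(z)+\langle\nabla_if(x^*,y^*),d\rangle+L\kappa_i\|d\|^2.\tag{15}$$

**Step 2: outer descent.** The trial point $x^*$ gives $M(\bar x)\le M(z)-3A+3L\|\bar x-x^*\|^2$. Add the blocks of $\xi$ one at a time, using (15) at each intermediate center. By (13),
$$\mathbf EM(z^+)\le M(z)-A+5L\,\mathbf E\|\bar x-x^*\|^2+\delta\le M(z)-A/2+C\mathcal E.$$
The bounds (13) also give $L\,\mathbf E\|z^+-z\|^2\le C(A+\mathcal E)/m_{\min}$.

Let $\bar\Xi=\max_{t<T}\mathbf E\,\Xi(z_t)$, which is finite by induction. Since $M(z_0)-\inf M\le\Delta\le T\delta$, summation yields
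$$\frac1T\sum_{t<T}\mathbf EA(z_t)\le C\Big(\delta+\frac{\bar\Xi}H\Big).$$
Using $\|z_t-x^0\|^2\le T\sum_{k<T}\|z_{k+1}-z_k\|^2$, we then get
$$\bar\Xi\le\mathcal G+\frac{CT^2}{m_{\min}}\Big(\delta+\frac{\bar\Xi}H\Big).$$
For large enough $C_1$, this forces $\bar\Xi\le H\delta$. Hence the sampled center satisfies $\mathbf EA\le C\delta$ and $\mathbf E\mathcal E\le2\delta$.

**Step 3: the residual.** By Proposition 6, the last run of Fast gives $\mathbf E[L\|\bar x-x^*\|^2+\mathcal D(y)]\le C\delta$. Lemma 2(a) and (b) then give $\mathbf E\Gamma(x_\circ,y)\le C\delta$. Thus each of $z$, $\bar x$, $X(y)$ and $x_\circ$ has mean squared distance at most $C\delta/L$ from $x^*$.

Inequality (7) applies with $(\bar x,w,y^+)$ replaced by $(x_\circ,y,y_\circ)$ and with $V_J=0$. The last proximal step gives
$$h(y_\circ)-\langle\gamma,y_\circ-y\rangle\le h(y)-2L\|y_\circ-y\|^2.$$
Since $\mathcal D(y_\circ)\ge0$, these two facts imply
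$$L\|y_\circ-y\|^2\le\mathcal D(y)+2\Gamma(x_\circ,y)+\|\gamma-\nabla_yf(x_\circ,y)\|^2/L.$$
The right side has expectation at most $C\delta$. The two parts of the residual are
$$\nabla_xf(x_\circ,y_\circ)-u+6L(z-x_\circ)\qquad\text{and}\qquad\nabla_yf(x_\circ,y_\circ)-\gamma+2L(y_\circ-y).$$
Smoothness now gives $\mathbf E\|r\|^2\le C_2L\delta$.

**Step 4: counting calls.** A run of Fast has $\tilde O(1/\rho)=\tilde O(\sqrt\kappa)$ iterations. In expectation it evaluates $\tilde O(q_i/\rho)+m_i$ minibatches of block $i$. For stiff blocks, $q_i\le32\sqrt{L_i/L}$, so $q_i/\rho=\tilde O(\sqrt{\kappa_i})$. For soft blocks, $q_i/\rho\le2^{14}(R+5)^2\kappa_i$.

Multiplying by the batch sizes, one run of Fast costs $\tilde O(\Lambda+\kappa\Sigma^2/\epsilon^2)$ block calls and $\tilde O(\sqrt\kappa+\kappa\sigma_y^2/\epsilon^2)$ dual calls. A run of Damped has $\tilde O(\kappa)$ iterations. It costs $\tilde O(N\kappa+\Sigma_*^2/\epsilon^2)$ block calls and $\tilde O(\kappa+\kappa\sigma_y^2/\epsilon^2)$ dual calls.

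The final steps of BPP add one run of Fast, two full primal minibatches and one dual minibatch. This gives (14). ∎

### 4.4 Convergence guarantees with unknown constants

Fix a price $\omega>0$ for a dual call, and define *work* as the number of block calls plus $\omega$ times the number of dual calls. The count in [1] corresponds to $\omega=1$.

The user may supply positive weights $\alpha_i$ and $\alpha_i'$ for the relative smoothness and noise of the blocks. Any weights are allowed, and the default $\alpha_i=\alpha_i'=1$ needs no information.

A *configuration* consists of a mode and values of $(L,\mu,\theta,\varsigma,\sigma_y,\delta,T,H)$. These values are integer powers of two, except that $\varsigma$ and $\sigma_y$ may be zero. They satisfy $\mu\le L$, $T\ge1$ and $H\ge2$. A configuration runs BPP with
$$L_i=\min\{L,\theta\alpha_i\},\qquad\sigma_i=\varsigma\alpha_i',\tag{16}$$
where $L_i$ is then enlarged as in Assumption 2. We list the configurations in order of their largest absolute exponent.

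Let $N_k$ be the least positive integer $n$ with $(2^kn+k+2)e^{-n/8}\le p2^{-k}$. Then $N_k=O(k+\log(1/p))$.

The *score* of a candidate at budget $B$ is the median of $N_k$ independent plug-in estimates of $\|r\|$. Each estimate uses $\lceil B\alpha_i'/\sum_j\alpha_j'\rceil$ calls for block $i$ and $\lceil B/\omega\rceil$ dual calls.

> **Algorithm 4: BPP with search.** In round $k=1,2,\dots$:
> 1. For each $j\in\{0,\dots,k\}$ with $B=2^{k-j}\ge N+\omega$, run each of the first $2^j$ configurations $N_k$ times. Abort a run before its work exceeds $B$. Score the completed runs at budget $B$, and keep a candidate with the least score.
> 2. Score the kept candidates afresh at budget $2^k$. If there are any, report one with the least score.

We can now state the main result.

**Theorem 8.** Suppose Assumptions 1–3 hold with constants of the form (16). Let $\epsilon>0$ and $p\in(0,1)$, and put
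$$W=\min\{Q_x^{\rm F}+\omega Q_y^{\rm F},\ Q_x^{\rm D}+\omega Q_y^{\rm D}\}.$$
There is a round $k_*$, completed within total work $\tilde O(W\log^2(2/p))$, with the following properties.

1. With probability at least $1-p$, every round $k\ge k_*$ reports an $\epsilon$-stationary candidate. No problem constant is used.
2. Suppose the variance bounds are known, and let $B_0=256(\Sigma^2+\omega\sigma_y^2)/\epsilon^2$. Stop at the first round with $2^k\ge B_0$ whose reported score is at most $5\epsilon/8$. This rule stops almost surely. With probability at least $1-p$, it stops by round $k_*$ with an $\epsilon$-stationary candidate.

*Proof.* Round $\mu$ down to a power of two. Round $L$, $\theta$ and the nonzero noise bounds up to powers of two. The assumptions remain valid, $\mathcal G$ does not increase, and (14) changes by at most a constant factor.

Choose the better mode. Take $\delta$ to be the largest power of two with $C_2L\delta\le\epsilon^2/64$, and take the least powers of two $T,H$ allowed by Theorem 7. This configuration is among the first $2^{j_*}$, where $2^{j_*}=\tilde O(1)$. Its expected work is $\bar W=\tilde O(W)$. By two applications of Markov's inequality, a run with budget $B\ge4\bar W$ finishes with $\|r\|\le\epsilon/4$ with probability at least $1/2$.

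At budget $B$, each estimate of the residual vector has variance at most $(\Sigma^2+\omega\sigma_y^2)/B$. If $B\ge B_0$, its error exceeds $\epsilon/8$ with probability at most $1/4$. By Hoeffding's inequality, the score is then within $\epsilon/8$ of $\|r\|$, except with probability $e^{-N_k/8}$.

Let $k_*$ be the least $k$ with $2^{k-j_*}\ge\max\{4\bar W,B_0,N+\omega\}$. Then $2^{k_*}=\tilde O(W)$. Round $k$ costs $O(kN_k^22^k)$, which gives the bound on total work.

Fix $k\ge k_*$. By a union bound, the following events all hold except with probability $p2^{-k}$:

- some run at level $j_*$ has $\|r\|\le\epsilon/4$;
- all scores at level $j_*$ are accurate to $\epsilon/8$;
- all scores in step 2 are accurate to $\epsilon/8$.

The candidate kept at level $j_*$ then has $\|r\|\le\epsilon/2$. Hence the reported candidate has score at most $5\epsilon/8$ and residual at most $3\epsilon/4$. Summing over $k$ proves part 1.

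For a round $k<k_*$ with $2^k\ge B_0$, the scores in step 2 are also accurate except with probability $p2^{-k}$. In that case an early stop is correct. This proves the probability bound in part 2. Finally, the probability of not having stopped by round $k\ge k_*$ is at most $p2^{-k}$, which tends to zero. ∎

**Remark 2.** For unknown variance, the stopping guarantee in [1] requires $\epsilon$ to be sufficiently small. We obtain a guarantee of the same kind by replacing $B_0$ with $\epsilon^{-3}$. The rule is valid once $\epsilon^{-3}\ge B_0$, and it adds $\epsilon^{-3}$ to $W$.

## 5 Weakly Convex-Merely Concave (WCMC) Setting

Now let $\mu=0$, and suppose $\operatorname{dom}h$ has diameter at most a known $D_y$. As in [1], we regularize the dual. Put
$$\hat f=f-\frac{\hat\mu}2\|y-y^0\|^2,\qquad\hat\mu=\frac{\epsilon}{2D_y}.$$

**Corollary 9.** Let $\epsilon\le LD_y$ and $\hat T=L(\Delta+\epsilon D_y)/\epsilon^2$. Apply Theorem 8 to $\hat f$ with tolerance $\epsilon/2$. Its conclusions hold for $\epsilon$-stationarity in (1), with
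$$W=O\Big(\hat T\Big[\frac{NLD_y}\epsilon+\frac{\Sigma^2}{\epsilon^2}+\frac{\omega LD_y}\epsilon\Big(1+\frac{\sigma_y^2}{\epsilon^2}\Big)\Big]\Big).$$
With exact gradients,
$$W=O\Big(\hat T\Big[N+\sqrt{D_y/\epsilon}\,\Big(\sum_i\sqrt{L_i}+\omega\sqrt L\Big)\Big]\Big).$$

*Proof.* The function $\hat f$ is $2L$-smooth and $\hat\mu$-strongly concave, and the inequalities of Assumption 2 still hold. Its primal gap is at most $\Delta+\epsilon D_y/4$. The residuals for $f$ and $\hat f$ differ by at most $\epsilon/2$. Substitute these values in (14), using $\Sigma_*\le\Sigma$ and $\hat T\ge LD_y/\epsilon$. ∎

The resulting orders are $\epsilon^{-5}$ with noise and $\epsilon^{-5/2}$ without it, compared with $\epsilon^{-7}$ and $\epsilon^{-4}$ in [1]. With exact gradients, the factor $N\sqrt L$ paid by the full-gradient methods [4, 5] becomes $\sum_i\sqrt{L_i}$.

## 6 Lower Bounds

A possibly randomized method is *zero-respecting* if it starts at the origin, and its queries and output are supported on coordinates that were nonzero in earlier oracle answers. We call those coordinates *discovered*. In the instances below, $g$ and $h$ are indicators of products of intervals containing zero, so our algorithms are zero-respecting on them.

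**Theorem 10.** Let $\kappa\ge2$, $L_1=L$, $L_i\in(0,L]$ and $\sigma_i\ge0$. Suppose $\epsilon^2\le L\Delta m_{\min}/21600$. There is a universal $c>0$ such that each inequality below holds on some instance satisfying Assumptions 1–3 with primal gap at most $\Delta$.

For every zero-respecting method whose output has $\|G_x\|\le\epsilon$ for some $\eta_x\le1/L$ with probability at least $1/2$, the numbers $Q_x$ and $Q_y$ of block and dual calls satisfy
$$\mathbf EQ_x\ge c\,\frac{L\Delta}{\epsilon^2}\Lambda,\qquad\mathbf EQ_y\ge c\,\frac{L\Delta}{\epsilon^2}\sqrt\kappa,\qquad\mathbf EQ_x\ge c\,\frac{L\Delta}{\epsilon^4}\Sigma_*^2.$$
The first two inequalities hold with exact gradients.

*Proof.* Let $\pi$ be a probability vector. We sum independent chains on disjoint coordinates, one for each $i$ with $\pi_i>0$.

**Step 1: the chain for block $i$.** Set
$$\ell=\frac{Lm_i}{400},\quad n=1+\lceil\sqrt{\kappa_i}\rceil,\quad\vartheta=n\sqrt{\ell\mu},\quad\bar b=\frac{6\epsilon\sqrt{\pi_i}}\ell,\quad T_i=\Big\lfloor\frac{\ell\Delta}{54\epsilon^2}\Big\rfloor\ge1.$$
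Let $p_j=\min\{2^{j-1},\sqrt n\}$. For $1\le t\le T_i$ and $1\le j\le n$, the chain has primal coordinates $u_{t,j}$ and $b_t$, and dual coordinates $y_{t,j}$. Write
$$b_0=\bar b,\qquad\lambda_{t,0}=\ell b_{t-1},\qquad\lambda_{t,j}=\vartheta y_{t,j}/p_j.$$
The chain contributes
$$f^{(i)}=\sum_{t=1}^{T_i}\Big[\sum_{j=1}^np_ju_{t,j}(\lambda_{t,j}-\lambda_{t,j-1})-\lambda_{t,n}b_t-\frac\mu2\sum_{j=1}^ny_{t,j}^2\Big].$$
The constraints are $u_{t,1}\ge0$, $0\le b_t\le\bar b$ and $|\lambda_{t,j}|\le\ell\bar b$. The coordinates $u_{t,1}$ and $b_t$ belong to block $1$. The unconstrained coordinates $u_{t,j}$ with $j\ge2$ belong to block $i$. Thus $g_i\equiv0$ for $i\ge2$.

**Step 2: the constants.** Order the coordinates as
$$u_{1,1},\,y_{1,1},\dots,u_{1,n},\,y_{1,n},\,b_1,\,u_{2,1},\dots$$
In this order the Hessian is tridiagonal. Since $n\le3\max\{1,\sqrt{\kappa_i}\}$, we have $\vartheta\le\frac3{20}\sqrt{LL_i}$. The absolute row sums of the Hessian are at most $3\vartheta+\ell+\mu\le L$, so $f$ is $L$-smooth.

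For $i\ge2$, the gradient $\nabla_if$ does not depend on $x_i$. Changing $x_i$ by $d$ changes $\nabla f$ by at most $3\vartheta\|d\|\le\sqrt{LL_i}\|d\|$. Assumption 2 follows.

We have $F(0)=0$. At any feasible primal point, the dual choice $\lambda_{t,j}=\ell b_{t-1}$ is feasible. It makes each bracket in $f^{(i)}$ at least
$$-\ell\bar b^2-\frac{\mu n^2\ell^2\bar b^2}{2\vartheta^2}=-\frac32\ell\bar b^2.$$
The chain therefore contributes at least $-\pi_i\Delta$ to $F$, and the total gap is at most $\Delta$.

**Step 3: an unfinished chain is not stationary.** Let $e$ be the norm of $G_x$ restricted to the chain, and suppose $e<\ell\bar b/4$. We show by induction that $\ell b_t\ge\ell\bar b-e$. This holds for $t=0$.

The partial derivative in $u_{t,j}$ is $p_j(\lambda_{t,j}-\lambda_{t,j-1})$. It is at least the corresponding entry of $G_x$, with equality for $j\ge2$. Since $\sum_jp_j^{-2}\le7/3$, the Cauchy–Schwarz inequality gives
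$$\lambda_{t,n}\ge\ell b_{t-1}-2e\ge\ell\bar b-3e>e.$$
The partial derivative in $b_t$ is $-\lambda_{t,n}-\ell u_{t+1,1}<-e$, where the last term is absent for $t=T_i$. The corresponding entry of $G_x$ can have magnitude at most $e$ only if $\bar b-b_t\le\eta_xe\le e/\ell$. This completes the induction.

In particular, $b_{T_i}=0$ implies $e^2\ge(\ell\bar b/4)^2>2\pi_i\epsilon^2$. Let $E_i$ be the event that $b_{T_i}$ is discovered. A successful output must have $\sum_i\pi_i\mathbf 1_{E_i}\ge1/2$. Hence
$$\sum_i\pi_i\mathbf P(E_i)\ge1/4.\tag{17}$$

**Step 4: exact gradients.** The Hessian is tridiagonal, and only the first coordinate has a linear term. A call therefore advances a chain by at most one coordinate, and only if that coordinate belongs to the queried block.

So $E_i$ requires at least
$$(n-1)T_i=\Omega\big(L\Delta\epsilon^{-2}\min\{\kappa_i,\sqrt{\kappa_i}\}\big)$$
calls to block $i$. Take $\pi_i=\min\{\kappa_i,\sqrt{\kappa_i}\}/\Lambda$ and apply (17) to get the first bound. For the second, take $\pi_1=1$ and note that $E_1$ requires $nT_1$ dual calls.

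**Step 5: noisy gradients.** Assume $\Sigma_*>0$, and take $\pi_i=\sigma_i\sqrt{m_i}/\Sigma_*$. Each call to block $i$ draws $\chi\sim\mathrm{Bernoulli}(\varphi_i)$, where
$$\varphi_i^{-1}=1+\frac{\sigma_i^2}{144\pi_i\epsilon^2}.$$
Suppose the coordinate following the last nonzero query coordinate of chain $i$ is some $u_{t,2}$. The oracle then multiplies that partial derivative by $\chi/\varphi_i$. All other entries are exact.

The affected derivative has magnitude at most $2\ell\bar b=12\epsilon\sqrt{\pi_i}$. The oracle is therefore unbiased with variance at most $\sigma_i^2$.

The event $E_i$ requires at least $T_i$ draws with $\chi=1$. By Wald's identity, the expected number of calls to block $i$ is at least
$$\frac{T_i\,\mathbf P(E_i)}{\varphi_i}=\Omega\Big(\frac{L\Delta}{\epsilon^4}\Sigma_*^2\,\pi_i\mathbf P(E_i)\Big).$$
Summing over $i$ and applying (17) proves the third bound. ∎

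With exact gradients, Theorem 10 matches both $Q_x^{\rm F}$ and $Q_y^{\rm F}$. With noise, it matches the leading term of $Q_x^{\rm D}$ as $\epsilon\to0$.

## 7 Conclusion

We determined, up to logarithms, the number of block calls needed for WCSC problems with exact gradients, and its leading term with noisy gradients. Both change form at $L_i=\mu$, and both can be smaller than the cost of optimal full-gradient methods by a power of $N$.

Several questions remain open. The two optimal terms come from different inner methods, and we do not attain their sum at every intermediate noise level. The search learns the overall scales of $(L_i)$ and $(\sigma_i)$, but exploiting differences between blocks requires the weights in (16). The lower bounds concern zero-respecting methods and do not cover the dual noise term, for which [6, 7] give lower bounds under primal criteria. We have not optimized the logarithmic factors or tested the method numerically.
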